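# Acceleration under a Relative Gradient Tolerance: The Exact Exponent for Stationary Methods and a Faster Recursive Method for Small Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differential equation-constrained optimization, an adjoint gradient is often accepted once its error is at most a fraction $\beta$ of its norm. We study how much acceleration this test permits on smooth, strongly convex problems with condition number $\kappa$, in the worst case over all dimensions. We first consider stationary multistep methods with any finite memory and arbitrary starting values. For fixed $\beta\in(0,1)$, they asymptotically need $\Omega(\kappa^{\sigma})$ iterations to halve the error, where $\sigma=2\pi/(3\pi-2\arcsin\beta)>2/3$. A method that is faster on quadratics has a periodic run on some piecewise quadratic function. A long-memory momentum method attains the bound up to a factor $O(\ln^2\kappa)$. Stationarity cannot be dropped from the lower bound: for $\beta\le1/256$, a recursive method achieves the exponent $1/2+1/\ln(1/(4\beta))$. Earlier guarantees for a fixed tolerance were linear in $\kappa$.

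## 1 Introduction

In differential equation-constrained optimization (DECO), each gradient requires a state solve and an adjoint solve, and both are usually stopped early. Macedo and Bueno [1] tighten these solves until the computed gradient $v_k$ of the reduced objective $f$ satisfies

$$\|v_k-\nabla f(z_k)\|\le\beta\|v_k\|. \tag{1}$$

For suitable $\beta$ and step sizes, they prove convergence of an inexact general descent method. They extend the analysis in [2]. Their bounded step-size rule allows steps of length at most $2\|v_k\|/L$, where $L$ is the smoothness constant. Hence, even with exact gradients, order $\kappa=L/\mu$ iterations are needed to halve the error on $\mu\|z\|^2/2$. Momentum reduces this number to $O(\sqrt\kappa)$ when gradients are exact. We ask how much of that gain is available when (1) is kept and the update rule is changed.

Gradient descent with relative errors was analyzed by Polyak [3] and, more recently, in [4]. Gannot [5] obtained acceleration for $\beta=O(\kappa^{-1/2})$. The best bound known to us is $O((\sqrt\kappa+\beta^2\kappa)\ln(1/\epsilon))$ evaluations for $\beta\le1/3$ [6, 7]. It gives full acceleration for $\beta=O(\kappa^{-1/4})$, but it is linear in $\kappa$ for every fixed tolerance. In the other direction, Vasin and Gasnikov [8] used quadratics to prove a lower bound with exponent $\pi/(2\pi-2\arcsin\beta)$ for linear-span methods, and left the gap open.

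Throughout, we write

$$\theta=\arcsin\beta,\qquad \sigma=\frac{2\pi}{3\pi-2\theta}.$$

Our results are the following.

(a) Suppose that a stationary multistep method converges with rate $\rho$ on all smooth, strongly convex functions of condition number $\kappa$, from all starting values and for all errors satisfying (1). Then, whatever its memory,

$$\frac1{1-\rho}\ \ge\ \frac16\,e^{-5\tan\theta}\left(\frac{\beta\kappa}{32}\right)^{\sigma}. \tag{2}$$

(b) For each fixed $\beta\in(0,1)$, a stationary method achieves $1/(1-\rho)=O(\kappa^\sigma\ln^2\kappa)$. Thus $\sigma$ is the exact exponent for this class.

(c) For $0<\beta\le1/256$, a nonstationary method needs $O(\kappa^{p}\ln(1/\epsilon))$ evaluations, where $p=\frac12+1/\ln\frac1{4\beta}$.

As $\beta\to0$, the best exponent therefore tends to $2/3$ for stationary methods and to $1/2$ for general linear-span methods.

The closest works are [6–8]. The exponent in (a) exceeds that of [8] for every $\beta\in(0,1)$, but it concerns stationary methods only. Result (c) shows that a restriction is necessary. Our proofs also draw on several known ideas. Cycles on squared-distance functions were used by Goujaud, Taylor and Dieuleveut [9] against the heavy-ball method with exact gradients. The multipliers below are those of Zames and Falb [10], applied to optimization in [11]; for their necessity in unrestricted dimension, see [12]. The recursive method uses inexact proximal inequalities in the manner of Monteiro and Svaiter [13], with weights resembling those of Kim and Fessler [14].

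Section 2 specifies the problem and the methods. Section 3 proves (a)–(c). Section 4 relates the results to state and adjoint residual tests, and Section 5 discusses what remains open.

## 2 Framework and Formulations

For $0<\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth functions on Euclidean spaces of any finite dimension. We denote the minimizer by $z^*$ and the minimum by $f^*$, and set $g_k=\nabla f(z_k)$. An evaluation is *admissible* if it satisfies (1), where $0<\beta<1$.

Expanding squares shows that (1) is equivalent to $\|(1-\beta^2)v_k-g_k\|\le\beta\|g_k\|$. Up to rescaling, this is the error model of [8].

A *stationary method* is a recurrence

$$\sum_{j=0}^nA_jz_{k-j}+\sum_{j=1}^nB_jv_{k-j}=0,\qquad k\ge0, \tag{3}$$

whose real polynomials $A(w)=\sum A_jw^j$ and $B(w)=\sum B_jw^j$ satisfy $A(0)=1$ and $A(1)=0$. The memory $n$ and the coefficients may depend on $\mu$, $L$ and $\beta$. Gradient descent, the heavy-ball method and Nesterov's method with constant parameters are examples.

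A *run* is a solution of (3) with arbitrary starting values $z_{-n},\dots,z_{-1}$ and admissible evaluations. The method has *rate* $\rho\in(0,1)$ if every run on every $f\in\mathcal F_{\mu,L}$ satisfies

$$\limsup_{k\to\infty}\|z_k-z^*\|^{1/k}\le\rho. \tag{4}$$

Our examples have the form

$$f(z)=\frac\mu2\|z\|^2+\frac{L-\mu}2\operatorname{dist}(z,\mathcal K)^2, \tag{5}$$

where $\mathcal K$ is a convex polytope. These functions belong to $\mathcal F_{\mu,L}$. A *cycle* is a nonconstant periodic run on such a function along which $\|v_k\|$ is constant.

## 3 Convergence Theory

We first collect three tools. We then prove the lower bound, attain its exponent, and construct the recursive method.

### 3.1 Mathematical Preliminaries

Let $\mathbb D$ be the open unit disk. Arguments, logarithms and powers take their principal values. The first tool is the Wiener–Hopf factorization of a random walk.

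**Lemma 3.1.** *Let $M(w)=m_0-\sum_{j\ne0}m_jw^j$, where $m_j\ge0$, $m_0>0$ and $\sum_{j\neq0}m_j\le m_0$. Then $M=M_+\overline{M_-}$ on $|w|=1$, where each $M_\pm$ is continuous on $\overline{\mathbb D}$, analytic with positive real part in $\mathbb D$, and real on $(-1,1)$.*

*Proof.* By [15, Section XVIII.3], $M(w)=c\,(1-\chi_+(w))(1-\chi_-(\bar w))$ on the circle, with $c>0$. Here $\chi_\pm$ are the generating functions of the strict ladder heights, which are possibly defective distributions on the positive integers. Take $M_\pm=\sqrt c\,(1-\chi_\pm)$. ∎

**Lemma 3.2.** *Let $\Phi$ be analytic in $\mathbb D$ and real on $(-1,1)$. Suppose that $|\operatorname{Im}\Phi|\le c+U$, where $c\ge0$ is constant and $U\ge0$ is harmonic. Then, for $x=\tanh(s/2)$,*

$$\left|\frac{d}{ds}\Phi(x)\right|\le\frac{2c}\pi+U(x).$$

*Proof.* The function $\Psi(w)=\Phi\big(\frac{w+x}{1+xw}\big)$ has real Taylor coefficients. For $0<t<1$, therefore,

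$$t\,\Psi'(0)=\frac1\pi\int_{-\pi}^{\pi}\operatorname{Im}\Psi(te^{i\alpha})\sin\alpha\,d\alpha .$$

By the mean value property, the right side has modulus at most $4c/\pi+2U(x)$. Let $t\to1$ and use $\Psi'(0)=(1-x^2)\Phi'(x)=2\,d\Phi/ds$. ∎

Finally, consider vectors $u_i$ with masses $a_i>0$, partial sums $s_i=a_1+\dots+a_i$, and running weighted means $\bar u_i$. Induction on $n$ gives the usual variance update formula

$$\sum_{i=1}^na_i\|u_i-\bar u_n\|^2=\sum_{i=2}^n\frac{a_is_{i-1}}{s_i}\|u_i-\bar u_{i-1}\|^2 . \tag{6}$$

### 3.2 Lower Bound for Stationary Methods

In this subsection we rescale so that $L=1$ and $\mu=1/\kappa$, and we identify $\mathbb C$ with $\mathbb R^2$. The rate enters only through the following weak assumption.

**Assumption 3.1.** For some $\rho\in(0,1)$, inequality (4) holds for all runs of (3) with exact gradients on the functions $\lambda\|z\|^2/2$, $\lambda\in[\mu,L]$.

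Define

$$V=\frac{A}{A+B},\qquad \Xi=\frac{A+\mu B}{A+B}=\mu+(1-\mu)V .$$

**Lemma 3.3.** *Under Assumption 3.1, $\Xi$ is analytic on $|w|<1/\rho$ and omits $(-\infty,0]$ there. Moreover, $\Xi(0)=1$ and $\Xi(1)=\mu$. If $\Xi(x)=2\mu$ for some $x\in(0,1)$, then*

$$\frac{1+x}{1-x}\le\frac6{1-\rho}.$$

*Proof.* Suppose that $A(w)+\lambda B(w)=0$ with $\lambda\in[\mu,1]$. Then $w\ne0$, and $z_k=w^{-k}$ is an exact run on $\lambda|z|^2/2$. Hence $|w|\ge1/\rho$.

The case $\lambda=1$ gives analyticity. The choice $\lambda=(\mu+t)/(1+t)$ excludes $\Xi=-t$ for $t\ge0$. The two stated values follow from $B(0)=A(1)=0$.

Lemma 3.2, applied to $\Phi(w)=\log\Xi(w/\rho)$ with $c=\pi$ and $U=0$, gives $|\Phi'(t)|\le4/(1-t^2)$ on $(-1,1)$. Integrating from $\rho x$ to $\rho$ yields

$$\ln2\le\frac{4\rho(1-x)}{1-\rho^2}\le\frac{2(1-x)}{1-\rho}.$$

The last claim follows because $4/\ln2<6$. ∎

The next lemma either constructs a cycle or produces an inequality on the unit circle.

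**Lemma 3.4.** *Suppose that Assumption 3.1 holds and that the method has no cycle. Then there is a function $M$ as in Lemma 3.1 such that*

$$\operatorname{Re}(M\overline\Xi)\ \ge\ \tfrac14|M|^2|1-\Xi|^2+\beta^2|\Xi-\mu|^2\qquad\text{on }|w|=1. \tag{7}$$

*Proof.* **Periodic solutions.** Fix $N=2J+1\ge3$. Given an $N$th root of unity $w$ and $e\in\mathbb C$, put

$$z_k=(V(w)-1)w^{-k},\qquad v_k=V(w)w^{-k},\qquad g_k=(V(w)+e)w^{-k}.$$

These sequences are $N$-periodic and satisfy (3). Set $u_k=g_k-\mu z_k$ and $y_k=z_k-g_k$, so that $u_k=(\Xi+e)w^{-k}$ and $y_k=-(1+e)w^{-k}$. The following $N$ numbers do not depend on $k$:

$$\begin{aligned}\langle u_k,y_k-y_{k-j}\rangle&=-\operatorname{Re}\big[(1-w^j)(1+e)\overline{(\Xi+e)}\big],\qquad 0<|j|\le J,\\ \beta^2|v_k|^2-|v_k-g_k|^2&=\beta^2|V|^2-|e|^2.\end{aligned} \tag{8}$$

Let $\mathcal C\subset\mathbb R^N$ be the convex hull of the vectors (8) over all $(w,e)$.

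Suppose that a point of $\mathcal C$ has all its coordinates positive. Form the orthogonal direct sum of the finitely many corresponding sequences, each scaled by the square root of its convex weight. The left sides of (8) are positive for the resulting sequences.

Since $(1-\mu)z_k=y_k+u_k$, the point $y_k/(1-\mu)$ is then the projection of $z_k$ onto $\mathcal K=\operatorname{conv}\{y_j/(1-\mu)\}$. Thus (5) has gradient $\mu z_k+u_k=g_k$ at $z_k$. The evaluations are admissible, $\|v_k\|$ is constant, and consecutive projections differ. This is a cycle, contrary to the hypothesis.

**Separation.** We can therefore separate $\mathcal C$ from the open positive orthant. This gives $m_j^N\ge0$ and $\tau_N\ge0$, with $\tau_N+\sum_jm_j^N=1$, such that $M_N(w)=\sum_jm_j^N(1-w^j)$ satisfies

$$\operatorname{Re}\big[M_N(1+e)\overline{(\Xi+e)}\big]\ge\tau_N\big(\beta^2|V|^2-|e|^2\big) \tag{9}$$

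for all $e$ and all $N$th roots of unity.

Pass to a subsequence on which $\tau_N\to\tau$ and $m_j^N\to m_j$ for each $j\neq0$. Put $m_0=1-\tau\ge\sum_{j\ne0}m_j$ and $M=m_0-\sum_{j\ne0}m_jw^j$. The average of $M_N\varphi$ over the $N$th roots of unity tends to the mean of $M\varphi$ over the circle whenever $\varphi(w)=w^j$. As $|M_N|\le2$, the same holds for every continuous $\varphi$. Testing (9) against nonnegative continuous functions shows that it holds on the whole circle with $(M,\tau)$ in place of $(M_N,\tau_N)$.

**Elimination of the error.** With $e=y-\Xi$, the limiting inequality states that, for all $y\in\mathbb C$,

$$(\tau+\operatorname{Re}M)|y|^2+\operatorname{Re}\big[(M(1-\Xi)-2\tau\Xi)\bar y\big]+\tau\big(|\Xi|^2-\beta^2|V|^2\big)\ge0 .$$

If $\tau=0$, letting $y\to0$ gives $M(1-\Xi)=0$. Since $\Xi$ is a nonconstant rational function, $M$ vanishes identically, which contradicts $m_0=1$. We may thus rescale $M$ and take $\tau=1$. Minimizing over $y$ gives

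$$|M(1-\Xi)-2\Xi|^2\le4(1+\operatorname{Re}M)\big(|\Xi|^2-\beta^2|V|^2\big).$$

After expansion, this reads

$$4\operatorname{Re}(M\overline\Xi)\ge|M|^2|1-\Xi|^2+4\beta^2(1+\operatorname{Re}M)|V|^2 .$$

Now (7) follows from $\operatorname{Re}M\ge0$ and $|V|\ge|\Xi-\mu|$. It implies $M\not\equiv0$, so $m_0>0$. ∎

**Theorem 3.1.** *Let $\beta\in(0,1)$, and suppose that a stationary method satisfies Assumption 3.1. Then either (2) holds or the method has a cycle. In particular, (2) holds for every stationary method with rate $\rho$.*

*Proof.* Assume that there is no cycle. We may suppose that $\beta\kappa>32$, since otherwise (2) is trivial. Take $M$ from Lemma 3.4 and factor it by Lemma 3.1. By (7), $M$ vanishes on the circle only where $\Xi=\mu$, hence at finitely many points.

**Moduli.** On the circle, (7) gives

$$|M|\,|1-\Xi|^2\le4|\Xi|,\qquad \beta^2|\Xi-\mu|^2\le|M|\,|\Xi| .$$

Apply the maximum principle to

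$$\frac{M_+M_-(1-\Xi)^2}{\Xi}\qquad\text{and}\qquad\frac{(\Xi-\mu)^2}{\Xi\,(M_++\epsilon)(M_-+\epsilon)},$$

using $|M_\pm+\epsilon|\ge|M_\pm|$, and let $\epsilon\downarrow0$. Both inequalities then hold in $\mathbb D$ with $|M_+M_-|$ in place of $|M|$.

For real $x\in(0,1)$, put $Y=\ln(\Xi M_+M_-)$. We have shown that

$$\tfrac14\beta^2\,\Xi^2\le e^Y\le16\,\Xi^2\qquad\text{whenever }2\mu\le\Xi\le\tfrac12 . \tag{10}$$

**Arguments.** Let $\Phi=\log\Xi-\log M_++\log M_-$, and consider a point of the circle with $M\ne0$. Since $M$, $M_+$ and $M_-$ have nonnegative real parts, $\arg M=\arg M_+-\arg M_-$. Consequently $\psi:=\operatorname{Im}\Phi=\arg\Xi-\arg M$ lies in $(-3\pi/2,3\pi/2)$.

The arithmetic–geometric mean inequality, applied to (7), gives

$$\cos\psi\ge\beta t,\qquad t:=|1-\Xi|\,|1-\mu/\Xi| .$$

Thus $|\psi|\le\pi/2-\arcsin(\beta t)$. By convexity, $\arcsin(\beta t)\ge\theta-(1-t)\tan\theta$. Moreover,

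$$1-t\le\min\{1,|\Xi|\}+\min\{1,\mu/|\Xi|\}\le\sqrt2\operatorname{Re}\big[\Xi^{1/4}+(\mu/\Xi)^{1/4}\big].$$

We obtain

$$|\operatorname{Im}\Phi|\le\frac\pi2-\theta+U,\qquad U:=\sqrt2\tan\theta\,\operatorname{Re}\big[\Xi^{1/4}+(\mu/\Xi)^{1/4}\big]\ge0 .$$

Both $\operatorname{Im}\Phi$ and $U$ are bounded harmonic functions, so the Poisson formula extends this inequality to $\mathbb D$.

On the real axis, $Y=\Phi+2\log M_+$ and $|\arg M_+|\le\pi/2$ throughout $\mathbb D$. With $x=\tanh(s/2)$, two applications of Lemma 3.2 yield

$$\left|\frac{dY}{ds}\right|\le b+U,\qquad b:=3-\frac{2\theta}\pi=\frac2\sigma>2 . \tag{11}$$

**Integration.** Let $x_0$ be the smallest point of $(0,1)$ with $\Xi=2\mu$, and let $x_1$ be the largest point of $(0,x_0)$ with $\Xi=1/2$. Then (10) holds on $[x_1,x_0]$. In particular,

$$Y(x_0)\le Y_0:=\ln(64\mu^2)<Y_1:=\ln(\beta^2/16)\le Y(x_1).$$

On the same interval, (10) gives $U\le\varphi(Y)$, where

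$$\varphi(y)=\sqrt2\tan\theta\,\big[(2/\beta)^{1/4}e^{y/8}+(4\mu)^{1/4}e^{-y/8}\big].$$

Direct integration gives $\int_{Y_0}^{Y_1}\varphi\le16\cdot2^{1/4}\tan\theta\le20\tan\theta$. Divide (11) by $b+\varphi(Y)$ and integrate with respect to $s$. Using Lemma 3.3 and $1/(b+\varphi)\ge1/b-\varphi/4$, we find

$$\ln\frac6{1-\rho}\ \ge\ \ln\frac{1+x_0}{1-x_0}\ \ge\ \int_{Y_0}^{Y_1}\frac{dy}{b+\varphi(y)}\ \ge\ \sigma\ln\frac{\beta\kappa}{32}-5\tan\theta .$$

This is (2). ∎

**Remark 3.1.** For $\beta\le1/2$, inequality (2) implies $1/(1-\rho)\ge c(\beta\kappa)^{2/3}$ with an absolute constant $c>0$. A stationary method can therefore have rate $1-\Omega(\kappa^{-1/2})$ only if $\beta=O(\kappa^{-1/4})$. Within this class, the range of tolerances reached in [6, 7] cannot be enlarged.

### 3.3 A Stationary Method Attaining the Exponent

Suppose that $\kappa\ge8$, and set

$$a=\frac{\arccos\beta}\pi\Big(1-\frac1{\ln\kappa}\Big),\qquad \eta=\cos(\pi a)-\beta,\qquad h=\frac\eta{4L},\qquad 1-r=\Big(\frac{\eta^2}{144\kappa}\Big)^{1/(1+a)} .$$

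Then $0<a<1/2$, $0<\eta<1$ and $1/2<r<1$. Let $Q(w)=1-\sum_{j=1}^nq_jw^j$ be the Taylor polynomial of $(1-rw)^a$. Its coefficients satisfy $q_1=ar$ and $0<q_{j+1}\le rq_j$.

On $|w|\le r^{-1/2}$, the Taylor series converges uniformly to a nonvanishing function whose argument has modulus strictly below $\pi a/2$. We can therefore fix $n$ so that

$$Q\ne0\ \text{ and }\ |\arg Q|\le\frac{\pi a}2\quad\text{on }|w|\le r^{-1/2},\qquad 0<Q(1)\le2(1-r)^a . \tag{12}$$

Consider the method

$$z_k=x_{k-1}+\sum_{j=1}^nq_j(x_{k-j}-x_{k-j-1}),\qquad x_k=z_k-hv_k . \tag{13}$$

Eliminating $x_k$ puts it in the form (3).

**Theorem 3.2.** *For $\beta\in(0,1)$ and $\kappa\ge8$, the method (13) has rate $\rho=\sqrt r$, and*

$$\frac1{1-\rho}\le\frac{500}{(1-\beta)^2}\,\kappa^\sigma\ln^2\kappa .$$

*Proof.* For $k\ge0$, let $\ell_k$ be the tangent affine function of $f$ at $z_k$. For $k<0$, use the convention $\ell_k\equiv f^*$ and $g_k=0$. Put $d_k=x_k-x_{k-1}$ and $(Qg)_k=g_k-\sum_jq_jg_{k-j}$. In this notation, (13) says that $(Qd)_k=-hv_k$ for $k\ge0$.

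Define

$$E_k=Q(1)\big(f(x_k)-f^*\big)+\sum_{j=1}^nq_j(f-\ell_{k+1-j})(x_k).$$

Let $E_k'$ be the same expression with $\ell_{k-j}$ in place of $\ell_{k+1-j}$, and let $\varepsilon_k=(f-\ell_k)(x_k)$. Since $q_1\le1$ and $q_{j+1}\le rq_j$,

$$E_k\le rE_k'+\varepsilon_k+(1-r)Q(1)\big(f(x_k)-f^*\big).$$

Convexity gives $f(x_k)\le f(x_{k-1})+\langle g_k,d_k\rangle+\varepsilon_k$. As $Q(1)+\sum_jq_j=1$, it follows that

$$E_k'\le E_{k-1}+\langle(Qg)_k,d_k\rangle+\varepsilon_k .$$

Smoothness gives $2\varepsilon_k\le Lh^2\|v_k\|^2=h\eta\|v_k\|^2/4$. Also $\|\nabla f(x_k)\|\le3\|v_k\|$, so $f(x_k)-f^*\le9\|v_k\|^2/(2\mu)$. By (12) and the choice of $r$,

$$(1-r)Q(1)\big(f(x_k)-f^*\big)\le h\eta\|v_k\|^2/4 .$$

Combining these estimates with $r>1/2$, we get

$$E_k\le r\big[E_{k-1}+\langle(Qg)_k,d_k\rangle+h\eta\|v_k\|^2\big]. \tag{14}$$

To sum the last two terms, first take arbitrary sequences $g,d$ with $\sum_kr^{-k}(\|g_k\|^2+\|d_k\|^2)<\infty$, and put $u=-Qd/h$. On $|w|=r^{-1/2}$, their generating functions satisfy, by (12),

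$$\begin{aligned}\operatorname{Re}\Big[\frac{\overline Q}Q\,\hat g^*\hat u\Big]&\ge\cos(\pi a)\|\hat u\|^2-\|\hat g-\hat u\|\,\|\hat u\|\\&\ge\eta\|\hat u\|^2+\frac{\beta^2\|\hat u\|^2-\|\hat g-\hat u\|^2}{2\beta}.\end{aligned}$$

Parseval's identity therefore gives

$$\sum_{k\in\mathbb Z}r^{-k}\Big[\langle(Qg)_k,d_k\rangle+h\eta\|u_k\|^2+\frac h{2\beta}\big(\beta^2\|u_k\|^2-\|g_k-u_k\|^2\big)\Big]\le0 . \tag{15}$$

Now fix $K\ge0$. Use the values $g_k,d_k$ of the run for $-n\le k\le K$, and zero for $k<-n$. For $k>K$, continue the sequences by $(Qg)_k=0$ and $(Qd)_k=-hg_k$. The required summability holds because $Q$ has no zeros in $|w|\le r^{-1/2}$.

In (15), the terms with $k>K$ are nonnegative, and the finitely many nonzero terms with $k<0$ do not depend on $K$. For $0\le k\le K$, we have $u_k=v_k$, so (1) applies. Hence

$$\sum_{k=0}^Kr^{-k}\big[\langle(Qg)_k,d_k\rangle+h\eta\|v_k\|^2\big]$$

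is bounded above uniformly in $K$. By (14), $E_K=O(r^K)$. Strong convexity and (13) then give $\|z_k-z^*\|=O(r^{k/2})$.

Finally, concavity of the cosine gives $\eta\ge(1-\beta)/\ln\kappa$. Since $1/\sigma=1+(\arccos\beta)/\pi$, we also have $1/(1+a)\le\sigma+1/(2\ln\kappa)$. Thus $1/(1-\rho)\le2/(1-r)\le288\sqrt e\,\kappa^\sigma/\eta^2$, which proves the stated bound. ∎

### 3.4 A Recursive Method for Small Tolerances

Let $0<\beta\le1/256$ and $\bar n=\lfloor1/(8\beta^2)\rfloor\ge8192$. The following procedure takes a parameter $\lambda>0$, a point $x^\circ$ and a gradient guess $v^\circ$. It returns a new point and an average of the computed gradients.

> **Algorithm 1: $\mathcal P(\lambda,x^\circ,v^\circ)$**
>
> **Step 1.** If $L\lambda\le1/8$, compute an inexact gradient $v$ at $x^\circ$ and return $\big(x^\circ-2\lambda(v-v^\circ),\,v\big)$.
>
> **Step 2.** Set $n=\min\{\bar n,\max\{3200,\lceil\sqrt{L\lambda}\,\rceil\}\}$, $N=n+8$, $x_0=x^\circ$ and $y_0=0$.
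>
> **Step 3.** For $i=1,\dots,n$, with $c_i=4-2i/n$, set
> $$\lambda_i=\frac{8\lambda}{i(N-i)},\qquad x_i^\circ=\frac{x^\circ+(i-1)x_{i-1}-2c_i\lambda y_{i-1}}i,$$
> $$(x_i,v_i)=\mathcal P(\lambda_i,x_i^\circ,v^\circ+y_{i-1}),\qquad y_i=y_{i-1}+\frac{v_i-v^\circ-y_{i-1}}{N-i+1}.$$
>
> **Step 4.** Return $\big(x_n,\ v^\circ+\frac Nny_n\big)$.

The recursion terminates because $\lambda_i\le8\lambda/(N-1)$. For the analysis, put

$$s_i=\frac i{N-i},\qquad a_i=s_i-s_{i-1}=\frac N{(N-i)(N-i+1)},\qquad \omega_i=\frac{a_i}{s_n}.$$

Induction gives $(1+s_i)y_i=\sum_{j\le i}a_j(v_j-v^\circ)$. The returned vector is therefore $v=\sum_i\omega_iv_i$.

Multiplying the weights $\omega_i$ down the recursion defines a probability distribution on the evaluations made during a call. Under this distribution, $v$ is the mean computed gradient. Let $e$ be the mean gradient error, and let $\ell$ be the mean of the exact tangent functions. For convex $f$, the function $\ell$ is an affine minorant of $f$ with slope $v-e$. Define

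$$\mathcal R=4\bar n\operatorname{Var}(\text{errors})-\tfrac12\operatorname{Var}(\text{computed gradients}),$$

where a variance is the mean squared distance from the mean.

The next inequality has the same constants at every depth of the recursion. This is what keeps the errors from accumulating.

**Lemma 3.5.** *Let $f$ be convex and $L$-smooth, and let the gradient errors be arbitrary. For $(x,v)=\mathcal P(\lambda,x^\circ,v^\circ)$, put $X=x-x^\circ$, $D=v-v^\circ$ and $\varepsilon=(f-\ell)(x)\ge0$. Then*

$$2\varepsilon+\langle X,D\rangle+\lambda\|D\|^2+\frac{\|X\|^2}{128\lambda}\le\lambda\mathcal R . \tag{16}$$

*Proof.* In Step 1, $\mathcal R=0$, $X=-2\lambda D$ and $\varepsilon\le2L\lambda^2\|D\|^2$. The left side of (16) is at most $\lambda\|D\|^2(4L\lambda-1+1/32)\le0$.

Otherwise, assume (16) for the $n$ subcalls, whose quantities carry the index $i$. By translating and subtracting a linear function from $f$, we may take $x^\circ=v^\circ=0$. Then $X_i=x_i-x_i^\circ$ and $D_i=v_i-y_{i-1}$. Write $\Delta_i=x_i-x_{i-1}$ and

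$$T_i=ix_i-(i-1)x_{i-1}=iX_i-2c_i\lambda y_{i-1},\qquad Z=\sum_{i=1}^n\|T_i\|^2 .$$

**Summing the convexity inequalities.** Let $E_i=\sum_{j\le i}a_j(f-\ell_j)(x_i)$, so that $E_n=s_n\varepsilon\ge2\varepsilon$. Since $f(x_i)\le f(x_{i-1})+\langle v_i-e_i,\Delta_i\rangle+\varepsilon_i$,

$$E_i-E_{i-1}\le s_i\varepsilon_i+\Big\langle\sum_{j<i}a_j(v_i-v_j),\Delta_i\Big\rangle-s_{i-1}\langle e_i-\bar e_{i-1},\Delta_i\rangle .$$

Here $\bar e_i$ is the running mean with masses $a_j$, and the last term is zero for $i=1$. The definition of $y_i$ gives $\sum_{j<i}a_j(v_i-v_j)=(i-1)y_i-iy_{i-1}$. With $\phi_i=i/(N-i+1)$, we have

$$\begin{aligned}&\langle(i-1)y_i-iy_{i-1},\Delta_i\rangle+\langle y_i,x_i\rangle-\langle y_{i-1},x_{i-1}\rangle=\langle y_i-y_{i-1},T_i\rangle\\&\qquad=\phi_i\langle D_i,X_i\rangle+c_i\lambda\Big(\|y_{i-1}\|^2-\|y_i\|^2+\frac{\|D_i\|^2}{(N-i+1)^2}\Big).\end{aligned}$$

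Sum over $i$, using $s_i\le2\phi_i$ and $c_{i-1}-c_i=2/n$. With $G=-\sum_is_{i-1}\langle e_i-\bar e_{i-1},\Delta_i\rangle$, this yields

$$\begin{aligned}&E_n+\langle y_n,x_n\rangle+2\lambda\|y_n\|^2+\frac{2\lambda}n\sum_i\|y_{i-1}\|^2\\&\qquad\le\sum_i\phi_i\big(2\varepsilon_i+\langle D_i,X_i\rangle\big)+4\lambda\sum_i\frac{\|D_i\|^2}{(N-i+1)^2}+G .\end{aligned} \tag{17}$$

**Using the induction hypothesis.** The parameters satisfy

$$\phi_i\lambda_i=\frac nN\lambda\omega_i\ge\frac{8\lambda}{(N-i+1)^2},\qquad \frac{\phi_i}{128\lambda_i}\ge\frac{i^2}{2048\lambda}\ge\frac{i^2}{32n\lambda}.$$

In addition, $\|T_i\|^2\le2i^2\|X_i\|^2+128\lambda^2\|y_{i-1}\|^2$, $y_n=\frac nNv$ and $2n\ge N$. Inserting (16) for each subcall into (17), we obtain

$$\frac nN\big(2\varepsilon+\langle x,v\rangle+\lambda\|v\|^2\big)+\frac Z{64n\lambda}\le\frac nN\lambda\sum_i\omega_i\Big(\mathcal R_i-\tfrac12\|D_i\|^2\Big)+G . \tag{18}$$

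**Variances.** Let $\operatorname{Var}_\omega$ denote the variance over $i$ with weights $\omega_i$. We apply (6) three times.

First, $x_i$ is the running mean of the $T_j$ with unit masses. Hence

$$n\|x\|^2+\sum_ii(i-1)\|\Delta_i\|^2=Z .$$

Second, $s_{i-1}s_i/a_i=i(i-1)/N$ and $s_n=n/8$. The Cauchy–Schwarz inequality and (6), applied to the $e_i$, give

$$G\le\sqrt{s_n\operatorname{Var}_\omega(e_i)}\,\sqrt{Z/N}\le\frac Z{128n\lambda}+\frac nN\,4n\lambda\operatorname{Var}_\omega(e_i).$$

Third, $y_i$ is the running mean of $0,v_1,\dots,v_i$ with masses $1,a_1,\dots,a_i$. Therefore

$$\operatorname{Var}_\omega(v_i)\le\sum_i\omega_i\|v_i-y_n\|^2\le\sum_i\omega_i\|D_i\|^2 .$$

Substitute these estimates into (18). The left side of (16) is then at most

$$\lambda\Big[\sum_i\omega_i\mathcal R_i+4\bar n\operatorname{Var}_\omega(e_i)-\tfrac12\operatorname{Var}_\omega(v_i)\Big].$$

By the law of total variance, the bracket equals $\mathcal R$. ∎

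**Theorem 3.3.** *Let $0<\beta\le1/256$ and $p=\frac12+1/\ln\frac1{4\beta}$. Let $f$ be convex and $L$-smooth with a minimizer $z^*$, and suppose that all evaluations are admissible. Then $(x,v)=\mathcal P(\lambda,z_0,0)$ satisfies*

$$f(x)-f^*\le\frac{\|z_0-z^*\|^2}\lambda$$

*and uses at most $C\max\{1,L\lambda\}^p$ evaluations, where $C$ is an absolute constant. If $f\in\mathcal F_{\mu,L}$ and $0<\epsilon\le1/2$, repeated calls with $\lambda=8/\mu$ reduce the distance to $z^*$ by a factor $\epsilon$ within $O(\kappa^p\ln(1/\epsilon))$ evaluations.*

*Proof.* **Accuracy.** Averaging the square of (1) gives

$$\|e\|^2+\operatorname{Var}(\text{errors})\le\beta^2\big(\|v\|^2+\operatorname{Var}(\text{computed gradients})\big).$$

Since $4\bar n\beta^2\le1/2$, it follows that $\mathcal R\le\frac12\|v\|^2-4\bar n\|e\|^2$. Put $R=\|z_0-z^*\|$. From $\ell(z^*)\le f^*$, inequality (16), and $\|e\|\|X\|\le32\lambda\|e\|^2+\|X\|^2/(128\lambda)$, we get

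$$\begin{aligned}f(x)-f^*&\le\varepsilon+\langle v,X\rangle+\|e\|\|X\|+(\|v\|+\|e\|)R\\&\le R\|v\|-\frac\lambda2\|v\|^2+R\|e\|-(4\bar n-32)\lambda\|e\|^2\le\frac{R^2}\lambda .\end{aligned}$$

For $\lambda=8/\mu$, strong convexity gives $\|x-z^*\|\le R/2$.

**Cost.** Call $t=L\lambda$ the size of a call. For $1/2\le q\le3/4$, the sizes $t_i$ of its subcalls satisfy

$$\sum_i(t_i/t)^q\le2\cdot8^q(N/2)^{-q}\sum_{i\le N/2}i^{-q}\le40\,(N/2)^{1-2q}. \tag{19}$$

Every subcall has size at least $32t/N^2$. This is bounded below by an absolute constant $t_{\min}>0$, because $t>1/8$ and $N\le3209+\sqrt t$. For $q=3/4$, the right side of (19) is at most $1$. By induction, a subcall of size $t_i$ therefore makes at most $(t_i/t_{\min})^{3/4}$ evaluations. In particular, calls of size at most $1$ have bounded cost.

If $1\le t\le\bar n^2$, then $N\ge\sqrt t$. One more application of (19) with $q=3/4$ bounds the cost by a constant times $t^{3/4}N^{-1/2}\le\sqrt t\le t^p$.

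If $t>\bar n^2$, then $N=\bar n+8\ge1/(8\beta^2)$, and all subcalls have size at least $1$. Since $p<3/4$, inequality (19) gives $\sum_it_i^p\le40e^{-4}t^p\le t^p$. Induction now yields the bound $Ct^p$. ∎

**Remark 3.2.** For fixed $\beta\le1/1700$, we have $p<2/3<\sigma$. Algorithm 1 is then faster than every stationary method by a positive power of $\kappa$.

If $\beta\le\min\{1/256,\kappa^{-\delta}\}$ for some $\delta>0$, then $\kappa^p\le e^{4/(3\delta)}\sqrt\kappa$. Full acceleration thus holds for every fixed $\delta>0$, whereas the bound of [6, 7] gives it for $\delta\ge1/4$.

## 4 Adjoint-Based Gradient Error

The test-and-tighten scheme of [1] accepts $v_k$ when the state and adjoint residuals have norms at most $\gamma_1\|v_k\|$ and $\gamma_2\|v_k\|$. Whenever these tests imply (1), they can supply the gradients for (13) and for Algorithm 1, within the ranges of $\beta$ stated above. Neither method evaluates the objective.

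The cycles of Theorem 3.1 also pass these tests. Given $f$ as in (5), consider the state equation and objective

$$R(z,y)=y-z=0,\qquad F(z,y)=f(y).$$

The adjoint equation is $\psi=\nabla f(y)$, and the computed reduced gradient equals the computed adjoint. Solve the state equation exactly and take the approximate adjoint to be $v_k$. The two residuals are then $0$ and $v_k-g_k$, so both tests hold whenever $\gamma_2\ge\beta$.

Along a cycle, $\|v_k\|$ is constant. The cycle therefore also satisfies the rule $\|v_k-g_k\|\le\beta\|v_{k-1}\|$, which uses the preceding gradient in the manner of Brown and Nadarajah [16]. Hence (2) holds under either rule. These statements concern the errors that the tests permit, and they do not assert that a particular linear solver produces them.

## 5 Final Remarks and Future Research

Under a fixed relative tolerance, stationary methods can improve on the linear dependence on $\kappa$ of general descent, and their exact worst-case exponent is $2\pi/(3\pi-2\arcsin\beta)$. For sufficiently small tolerances, recursion gives a smaller exponent, which tends to $1/2$.

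The lower bound allows arbitrary starting values and does not control the dimension of the cycle. The two stationary bounds differ by a factor $O(\ln^2\kappa)$, and the constants in Algorithm 1 were chosen for the proof rather than for computation. For general linear-span methods and small $\beta$, the optimal exponent now lies between $1/2+\Omega(\beta)$, by [8], and $1/2+O(1/\ln(1/\beta))$. Its exact value remains open.
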